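# From Max to Median: The Exact Approximation Order of a Single Channel-Out Group

Claude

*Autonomous unpublished manuscript*

## Abstract

*Wang and JaJa proved that one hidden channel-out group with max selection approximates piece-wise continuous functions in $L^2$. Their theorem gives no rate. We determine the rate, for the max and for every other order statistic. Suppose that a group has $K$ candidates in dimension $d\ge2$ and opens the channel of the $r$-th largest, where $r\le\lceil K/2\rceil$. Its worst-case error on piece-wise polynomial targets with flat jumps has the exact order $K^{-2/(d+1)}r^{-(d-1)/(d+1)}$. For $C^\infty$ pieces the same holds when $r\le K^{1-\eta}$, for any fixed $\eta>0$. The max therefore suffers from the curse of dimensionality, while the median reaches order $1/K$ in every dimension. No selection function that opens one channel does better. For curved jumps we find the exact order of the max and a dimension-independent exponent for the median.*

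## 1. Introduction

Several network architectures replace the scalar activation function by a competition between linear nodes. A maxout unit [9] passes on the largest of its inputs. A channel-out group [18], like the local winner-take-all block of [17], also sends the winner along output links of its own. Wang and JaJa [18] showed that a single such group is a universal approximator: with max selection and enough candidates, it comes arbitrarily close in $L^2$ to any piece-wise continuous function on a compact domain. Their proof assigns one candidate to each cube of a grid, which yields an error of order $K^{-1/d}$ for a Lipschitz target. They also proposed the min, the absolute-max and the median as selection functions, without analyzing them.

In this paper we determine how many candidates are needed, and find that the answer depends strongly on the selection function. To approximate $1+|x|^2-|x|^4$ within $\epsilon$, a max group needs $\Theta(\epsilon^{-(d+1)/2})$ candidates and a median group needs $\Theta(\epsilon^{-1})$. One formula, with matching upper and lower bounds and no logarithmic factors, covers all ranks in between. Changing the rank adds no parameters, and selection still takes linear time [3]. We also treat targets that jump across curved surfaces and targets of limited Sobolev smoothness.

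## 2. Max vs Median: Convex Cells vs Counted Votes

We first review the closest earlier results. We know of no published rate for the channel-out group itself.

A max group is affine on each of $K$ convex cells. On such partitions, Davydov [5] showed that piece-wise constants attain the order $K^{-2/(d+1)}$ and in general no better one. The corresponding barrier for piece-wise affine functions is $K^{-2/d}$. Davydov, Kozynenko and Skorokhodov [6] extended the upper bound to larger Sobolev classes, and [14] is a recent treatment of max-affine approximation. These results do not determine the order of a max group. Its pieces are not constant, but their slopes are tied to the functions that define the cells. Dasgupta and Tosh [4] give rates for a different winner-take-all model, with random input weights.

A median group need not have convex cells. We will see that it can count how many of a list of half-spaces contain the input. This relates it to shallow threshold networks, for which dimension-independent exponents go back to Barron [1]. Such networks attain the order $K^{-s/d}$ on the Sobolev space $H^s$ for $s\le(d+1)/2$ [13, 16]. Deep ReLU networks attain optimal rates on piece-wise smooth classes [15], and for very smooth targets these are faster than $1/K$. All these networks combine many simultaneously active units, whereas our group has one open channel. The converse problem of approximating an order statistic by a ReLU network is studied in [8].

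## 3. Rank-$r$ Channel-Out Networks

### 3.1. Selecting a channel by its rank

Let $\Omega=[-1,1]^d$ with $d\ge2$, and let $1\le p<\infty$. A network consists of affine candidates $a_1,\dots,a_K$ and real output weights $\gamma_1,\dots,\gamma_K$. We say that $j$ *precedes* $i$ at $x$ if $a_j(x)>a_i(x)$, or if $a_j(x)=a_i(x)$ and $j<i$. Let $i_r(x)$ be the index that has exactly $r-1$ predecessors at $x$. The rank-$r$ network computes

$$F(x)=\sum_{i=1}^K\gamma_i\,\mathbf I_{\{i=i_r(x)\}}\,a_i(x).\tag{1}$$

For $r=1$ this is the network of [18], and $r=\lceil K/2\rceil$ is the median. Negating all candidates and weights and reversing the indices exchanges $r$ with $K+1-r$. We therefore assume $r\le\lceil K/2\rceil$ throughout. The best error for a target $T$ is

$$\mathcal E_p(T;K,r)=\inf_F\|T-F\|_{L^p(\Omega)}.$$

For an integer $s\ge2$, we call $T$ *piece-wise $C^s$* if

$$T(x)=T_{\iota(x)}(x),\qquad \iota(x)=\big(\mathbf I_{\{\varphi_1(x)>0\}},\dots,\mathbf I_{\{\varphi_J(x)>0\}}\big),$$

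where all $T_\iota$ and $\varphi_j$ belong to $C^s(\mathbb R^d)$, and $\nabla\varphi_j\ne0$ on the *jump surface* $\{\varphi_j=0\}$. The jumps are *flat* if the $\varphi_j$ are affine. The case $J=0$ is allowed.

We write $|A|$ for the volume of a set. Positive constants $c,C$ may depend on $d,p,s$ and the target, but never on $K$, $r$ or the network.

### 3.2. The exact order for every rank

Call a measurable target $T$ *alternating* if $\Omega$ has interior points $z_1,z_2$ and $z_0\in[z_1,z_2]$ such that:

- $T$ is positive and $C^2$ near the three points;
- its Hessian is positive definite at $z_0$ and negative definite at $z_1$ and $z_2$.

An example is $T_*(x)=1+|x|^2-|x|^4$, with $z_0=0$ and $z_{1,2}=(\pm\frac34,0,\dots,0)$. Put

$$\Psi(K,r)=K^{-\frac2{d+1}}\;r^{-\frac{d-1}{d+1}}.$$

***Theorem 1:*** *Let $1\le r\le\lceil K/2\rceil$.*

*(a) If $T$ is piece-wise $C^s$ with flat jumps, then*

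$$\mathcal E_p(T;K,r)\le C\Big(\Psi(K,r)+K^{-\frac{s}{s+d-1}}\Big).$$

*The second term can be dropped if $r\le K^{(s-2)/(s+d-1)}$. If the pieces are polynomials, it can be dropped for every $r$.*

*(b) If $T$ is alternating, then $\mathcal E_p(T;K,r)\ge c\,\Psi(K,r)$.*

*(c) Suppose that $T$ is $C^2$ with definite Hessian near some interior point. Then $\|T-F\|_p\ge c/K$ for every group with $K$ candidates and any measurable selection function that opens one channel.*

In particular, $\mathcal E_p(T_*;K,r)\asymp\Psi(K,r)$ uniformly in $K$ and $r$. Part (b) needs some hypothesis, since a max group approximates a smooth convex target to order $K^{-2/d}$ by tangent planes. Polynomials are dense in $L^p$, so part (a) contains the theorem of [18] and extends it to every rank and every target in $L^p$.

The min and the absolute-max have the same order as the max. For the min this is the symmetry noted above. An absolute-max group is a max group with the $2K$ candidates $\pm a_i$, which gives the lower bound. The candidates we construct are positive on $\Omega$, which gives the upper bound.

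### 3.3. Curved jumps

Discontinuous targets were the point of the theorem in [18]. When the jumps are curved, a second term appears in the order of the max.

***Theorem 2:*** *(a) If $T$ is piece-wise $C^2$, then*

$$\mathcal E_p(T;K,1)\le C\Big(K^{-\frac2{d+1}}+K^{-\frac2{p(d-1)}}\Big).$$

*The reverse inequality, with a smaller constant, holds for $T=T_*+\mathbf I_{\{|x|<1/2\}}$.*

*(b) If $T$ is piece-wise $C^s$ and no point of $\Omega$ lies on more than $\nu$ jump surfaces, then*

$$\mathcal E_p(T;K,\lceil K/2\rceil)\le C\,K^{-1/(1+p\nu+pd/s)}.$$

### 3.4. The median attains the optimal Sobolev exponent

For rougher targets, one open channel matches the rate known for a whole layer of threshold units [13, 16].

***Theorem 3:*** *For real $0<s\le(d+1)/2$ and $K\ge2$,*

$$c\,(K\log K)^{-s/d}\le\sup_{\|T\|_{H^s(\mathbb R^d)}\le1}\mathcal E_2(T;K,\lceil K/2\rceil)\le C\,K^{-s/d},$$

*with constants depending only on $d$ and $s$. The lower bound holds for every rank.*

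All proofs are given in the Appendix.

## 4. Rank Selection as a Counting Method

This section describes the ideas behind Theorem 1.

### 4.1. Upper bounds: candidates that vote

Take $k$ affine functions, the votes, and $k+1$ tiny constants $0,\theta,\dots,k\theta$. At a typical input, each vote lies above all the constants or below all of them. If $v$ votes are positive, the median of the $2k+1$ candidates is $v\theta$. The open channel thus records the count $v$, and its output weight can be chosen freely.

A polynomial is a sum of boundedly many monotone ridge functions, so a count of $k$ votes approximates it within $O(1/k)$. A rank-$r$ group can run about $K/r$ such counts, each with about $r$ votes, on separate convex cells. Cells of width $h$ and thickness $h^2$ give $K\approx rh^{-(d+1)}$ and error $h^2/r\approx\Psi(K,r)$.

### 4.2. Lower bounds: curved shells and convex hulls

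A candidate is accurate only on a thin curved shell. Unless the candidate is nearly tangent to the target, any substantial part of this shell has a large convex hull. But the convex hulls of the regions where the candidates are selected overlap at most $(d+1)r$ times.

The tie between selection and output controls the nearly tangent candidates. On a suitable ball, take two that are nearly tangent at distant points. The one with the smaller output weight precedes the other at the other's point of tangency. This leaves room for only $O(r)$ of them outside a small ball.

## 5. Overview of the Rates

Table 1 lists the results in $L^2$, the norm used in [18].

| Target | Max | Median |
|---|---|---|
| Polynomial pieces, flat jumps | $K^{-2/(d+1)}$, exact | $K^{-1}$, exact |
| $C^\infty$ pieces, flat jumps | $K^{-2/(d+1)}$, exact | $K^{-1+\eta}$, lower bound $K^{-1}$ |
| $C^\infty$ pieces, disjoint curved jumps | $K^{-2/(d+1)}+K^{-1/(d-1)}$, exact | $K^{-1/3+\eta}$, upper bound |

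Table 1: Error orders. "Exact" means that a fixed target in the class has a matching lower bound, and $\eta>0$ is arbitrary.

The upper bounds for the max also hold for the median, by Lemma 1(i) below. In the last row they are the better ones for $d\le4$.

## 6. Conclusions

We have replaced the qualitative universality of one channel-out group by an exact order in the number of candidates and the selected rank. For polynomial pieces with flat jumps, the median is optimal among all ways of opening one channel.

Three questions remain open here: the exact order for curved jumps when $r>1$, the exact order for $C^s$ pieces beyond the range of ranks in Theorem 1(a), and the logarithm in Theorem 3. Our constants depend on $d$, and our constructions use weights on widely separated scales. We make no claim about limited precision or about training.

## 7. Acknowledgements

Several tools come from earlier work. Slicing cubes across the gradient is due to Davydov [5], and for $r=1$ Theorem 1(a) amounts to realizing his partition by a channel-out group. Refining a max diagram by a small perturbation is a standard device for regular subdivisions; see [10] for the recursive setting. Straight cuts in dyadic cubes along a jump are Donoho's wedgelets [7]. The link between order statistics and counts of thresholded inputs is classical in rank-order filtering [19]. Lemma 3(ii) is a form of the affine isoperimetric inequality [2]. Theorem 3 combines our counting construction with the Radon representation used in [13], Makovoz's stratified sampling [12], and a counting argument of the kind in [11].

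# Appendix

In the upper bounds we assume that $K$ is large, since $F=0$ handles bounded $K$. For a given network, $R_i=\{x\in\Omega:i_r(x)=i\}$ is the region where candidate $i$ is selected.

## Three lemmas

Let $\mathcal S(K,r)$ be the set of bounded measurable functions $g$ on $\Omega$ with the following property. For every $\eta>0$ there are $K$ affine candidates and real labels $c_1,\dots,c_K$ such that $c_{i_r(x)}=g(x)$ outside a set of volume less than $\eta$.

A *$k$-vote count* is a function $v=\sum_{j=1}^k\mathbf I_{\{\ell_j>0\}}$, where $k\ge0$ and each $\ell_j$ is affine and not identically zero.

***Lemma 1:*** *(i) Constants belong to $\mathcal S(1,1)$. If $r'\le r\le\lceil K/2\rceil$ and $r'\le K'\le K/2$, then $\mathcal S(K',r')\subset\mathcal S(K,r)$.*

*(ii) Let $\Omega$ be divided into $N$ cells by repeatedly cutting one cell with a hyperplane. If $g$ agrees on each cell with some member of $\mathcal S(K,r)$, then $g\in\mathcal S(NK,r)$.*

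*(iii) If $v$ is a $k$-vote count and $g_0,\dots,g_k\in\mathcal S(K,r)$, then $x\mapsto g_{v(x)}(x)$ belongs to $\mathcal S((2k+1)K,\,kK+r)$. In particular, every function of $v$ belongs to $\mathcal S(2k+1,k+1)$.*

*(iv) If $g\in\mathcal S(K,r)$, then $\mathcal E_p(T;K,r)\le\|T-g\|_p$.*

**Proof**

1) For (i), add $r-r'$ very large constant candidates and $K-K'-(r-r')\ge0$ very negative ones.

2) For (ii), by induction it suffices to treat one cut. Let $g=g_\pm$ on $\{\pm\ell>0\}$, where $g_\pm\in\mathcal S(K_\pm,r)$. Choose candidates $a_i^\pm$ for $g_\pm$ with small exceptional sets. Use the $K_++K_-$ candidates $\pm\ell+\theta a_i^\pm$, keeping the labels and the index order within each family.

If $\ell(x)\ne0$ and $\theta>0$ is small enough, the whole family with the sign of $\ell(x)$ precedes the other family at $x$. Its own rank-$r$ member is then selected. The set of points where this fails has volume tending to $0$ with $\theta$. Hence $g\in\mathcal S(K_++K_-,r)$.

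3) For (iii), choose candidates $a_i^{(t)}$ for each $g_t$. Use $K$ copies of each vote $\ell_j$, with label $0$, and the $k+1$ blocks

$$\theta t+\theta^2a_i^{(t)}\quad(1\le i\le K),\qquad t=0,\dots,k,$$

with their old labels and index order. Suppose that no $\ell_j$ vanishes at $x$. For small $\theta$, the positive votes come first, then the blocks $k,k-1,\dots,0$, and then the negative votes. Block $v=v(x)$ is preceded by exactly $vK+(k-v)K=kK$ candidates. So rank $kK+r$ selects the rank-$r$ member of that block. Let $\theta\to0$ as in step 2.

4) For (iv), replace every label with $|c_i|>\sup|g|$ by $0$. This does not enlarge the exceptional set. The candidates $1+\theta a_i$ have the same order as the $a_i$. With these candidates and $\gamma_i=c_i$, the output (1) tends uniformly to $c_{i_r(x)}$ as $\theta\to0$. Now let $\eta\to0$.

Q.E.D.

***Lemma 2:*** *Let $A$ be a subset of a cube $Q$, let $L$ be affine, and let $P$ be a polynomial of degree at most $m$, where $m\ge1$. Suppose that $\operatorname{osc}_AL+\sup_Q|P|\le V$. For every $k\ge0$ there are a $k$-vote count $v$ and numbers $b,u$ such that*

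$$|L+P-b-uv|\le C_{d,m}\,V/(k+1)\quad\text{on }A.$$

**Proof**

1) Rescale so that $Q=[-1,1]^d$. The powers $\lambda^m$ of affine functions $\lambda$ that are positive on $Q$ span the polynomials of degree at most $m$. Indeed, the value of a linear functional at $\lambda^m$ is a polynomial in the coefficients of $\lambda$. If this polynomial vanishes on an open set, the functional vanishes on every monomial.

Fix a basis $\lambda_1^m,\dots,\lambda_N^m$ of such powers. Then $L+P=\sum_{j=0}^Nf_j$ with $f_0=L$ and $f_j=\beta_j\lambda_j^m$, and $W=\sum_j\operatorname{osc}_Af_j\le C_{d,m}V$. We may assume $W>0$.

2) Put $u=W/(k+1)$ and $b_j=\inf_Af_j$. For each integer $t\ge1$ with $tu<\operatorname{osc}_Af_j$, take the condition $f_j>b_j+tu$ as a vote. On $Q$ it defines a half-space, because $f_j$ is a continuous, strictly monotone function of an affine function there.

The count $v_j$ of these votes satisfies $0\le f_j-b_j-uv_j\le u$ on $A$. There are fewer than $W/u=k+1$ votes in total. Pad to $k$ votes with $\ell\equiv-1$ and sum over $j$.

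Q.E.D.

***Lemma 3:*** *Let $u$ be $C^2$ near a closed ball $B$, with $D^2u\ge\mu I$ on $B$ and $\mu>0$. Let $\epsilon,\rho>0$.*

*(i) $|\{x\in B:|u(x)|\le\epsilon\}|\le C\epsilon$.*

*(ii) If $A\subset B$ is measurable, and $|u|\le\epsilon$ and $|\nabla u|\ge\rho$ on $A$, then $|A|\le C\epsilon\,|\operatorname{conv}A|^{\frac{d-1}{d+1}}$.*

*The constants depend only on $d,\mu,B$ and, in (ii), on $\rho$.*

**Proof**

1) Use polar coordinates about the minimizer of $u$ on $B$. Along each ray inside $B$, at distance $t$, we have $\partial_tu\ge\mu t$. Since $d\ge2$, this gives $t^{d-1}\le C\,\partial_tu$. The integral of $t^{d-1}$ over the part of the ray where $|u|\le\epsilon$ is therefore at most $2C\epsilon$. This proves (i).

2) For (ii) we may assume that $|A|>0$ and that $A$ lies in the interior of $B$. The function

$$W=\det(D^2u)\;\nabla u^{\top}(D^2u)^{-1}\nabla u$$

is at least $\mu^{d-1}\rho^2$ on $A$. It is invariant under volume-preserving affine changes of coordinates. By John's theorem, a convex body lies in an ellipsoid of at most $d^d$ times its volume. So after such a change, $A$ lies in a ball of radius $R\le C|\operatorname{conv}A|^{1/d}$.

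3) Work in the new coordinates. The set $A_t=A\cap\{u=t\}$ lies on a strictly convex surface with Gauss curvature $\kappa=W/|\nabla u|^{d+1}$. The Gauss map is injective, so $\int_{A_t}\kappa\le C$. Surface area is monotone under inclusion of convex bodies, so $A_t$ has area at most $CR^{d-1}$. The coarea formula and Hölder's inequality give

$$c|A|\le\int_AW^{\frac1{d+1}}dx=\int_{-\epsilon}^{\epsilon}\Big(\int_{A_t}\kappa^{\frac1{d+1}}\Big)dt\le C\epsilon R^{\frac{d(d-1)}{d+1}}.$$

Q.E.D.

## Proof of Theorem 1

***Part (a):*** *For flat jumps, $\mathcal E_p\le C(\Psi(K,r)+K^{-s/(s+d-1)})$, and $\mathcal E_p\le C\Psi(K,r)$ if the pieces are polynomials.*

**Proof**

1) Fix integers $n,r'\ge1$. Divide $\Omega$ into $n^d$ equal cubes, and cut each cube along the $J$ jump hyperplanes. On each resulting part, $T$ agrees almost everywhere with one $T_\iota$. Expansion at the center of the cube gives

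$$T_\iota=L+P+O(n^{-s}),$$

where $L$ is affine, $|\nabla L|\le C$, $\deg P\le s-1$, and $|P|\le Cn^{-2}$ on the cube. For polynomial pieces we expand fully, and there is no remainder.

2) Cut each part along level sets of $L$ into at most $n$ slabs on which $\operatorname{osc}L\le Cn^{-2}$. Apply Lemma 2 on each slab with $k=r'-1$. By Lemma 1(ii) and (iii), we obtain $g\in\mathcal S(K',r')$ with

$$K'\le2^{J+1}r'n^{d+1},\qquad |T-g|\le C\big(n^{-2}/r'+n^{-s}\big)\ \text{ a.e.}$$

3) Put $r_s=K^{(s-2)/(s+d-1)}$ and choose

$$r'=\min\big\{r,\ \lfloor K/2^{J+2}\rfloor,\ \lceil r_s\rceil\big\},\qquad n=\Big\lfloor\big(K/(2^{J+2}r')\big)^{\frac1{d+1}}\Big\rfloor.$$

For polynomial pieces, omit $\lceil r_s\rceil$ from the minimum. Then $n\ge1$ and $K'\le K/2$, so Lemma 1(i) and (iv) give

$$\mathcal E_p(T;K,r)\le C\big(\Psi(K,r')+(r'/K)^{\frac s{d+1}}\big).$$

For polynomial pieces the last term is absent and $r'\ge cr$. Otherwise $c\min\{r,r_s\}\le r'\le2r_s$. The remaining claims follow from the monotonicity of $\Psi$ in $r$ and the identity

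$$\Psi(K,r_s)=(r_s/K)^{\frac s{d+1}}=K^{-\frac s{s+d-1}}.$$

Q.E.D.

***Parts (b) and (c):*** *An alternating target has $\mathcal E_p\ge c\Psi(K,r)$. If the Hessian is definite near a point, every one-channel selection has error at least $c/K$.*

**Proof**

It suffices to treat $p=1$. Fix a network $F$ and write $L_i=\gamma_ia_i$.

1) *The hulls have bounded overlap.* By Carathéodory's theorem, a point $x\in\operatorname{conv}R_i$ is a convex combination of $d+1$ points of $R_i$. The set where $j$ does not precede $i$ is convex. So every predecessor of $i$ at $x$ is a predecessor at one of these points, and $i$ has rank at most $(d+1)r$ at $x$. Each point therefore lies in at most $(d+1)r$ hulls, and

$$\sum_i|\operatorname{conv}R_i|\le(d+1)\,r\,|\Omega|.\tag{2}$$

2) *Balls depending only on $T$.* For small $\alpha>0$, consider the $4d$ points obtained by moving $z_1$ or $z_2$ by $\pm\alpha$ along a coordinate axis. Their convex hull contains the ball of radius $\alpha/\sqrt d$ about $z_0$. Let $B_1,\dots,B_{4d}$ be closed balls about these points and $B_0$ a closed ball about $z_0$, all of radius $\beta\le\alpha/(2\sqrt d)$. Comparing support functions shows that

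$$B_0\subset\operatorname{conv}\{x_1,\dots,x_{4d}\}\quad\text{whenever }x_l\in B_l\text{ for all }l.\tag{3}$$

Take $\alpha,\beta$ small enough that the balls lie in $\Omega$ and the following holds for some $\mu>0$. We have $T\ge\mu$ on all the balls, $D^2T\ge\mu I$ on $B_0$, and $D^2T\le-\mu I$ on the others.

3) *Choice of one ball.* There are two cases.

*Case A: for some $l\ge1$, the selected candidate is positive at every point of $B_l$.* Put $B=B_l$ and $X=\emptyset$.

*Case B: each $B_l$ with $l\ge1$ contains a point $x_l$ where the selected candidate is at most $0$.* At most $r-1$ candidates are positive at $x_l$. Let $X$ be the set of indices of candidates that are positive at some $x_l$. It has at most $4dr$ elements. By (3), $a_i\le0$ on $B_0$ for all $i\notin X$. Put $B=B_0$.

4) *The accurate set.* Let $D$ be the radius of a ball of volume $|B|/4$, and put $\rho=\mu D/4$. Take any $\epsilon>4\|T-F\|_1/|B|$. We must show that $\epsilon\ge c\Psi(K,r)$. Since $\Psi(K,r)\le1/r$, we may assume $r\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$. In particular we may assume $\epsilon<\mu$ and $2\epsilon<\mu D^2/4$.

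Put $G=\{x\in B:|T-F|\le\epsilon\}$ and $G_i=G\cap R_i$. Markov's inequality gives $|G|\ge\frac34|B|$. Lemma 3(i), applied to $\pm(T-L_i)$, gives

$$|G_i|\le C\epsilon.\tag{4}$$

On $G_i$ we have $L_i\ge\mu-\epsilon>0$. Hence, if $i\notin X$ and $G_i\neq\emptyset$, then $\gamma_i>0$ in Case A and $\gamma_i<0$ in Case B.

5) *Few candidates are nearly tangent.* Call a point $x\in G_i$ with $i\notin X$ *tangent* if $|\nabla L_i-\nabla T(x)|<\rho$. If tangent points exist, choose one, $y\in G_j$, with $\gamma_j$ as large as possible. Let $x\in G_i$ be a tangent point with $|x-y|\ge D$.

In Case A, concavity gives

$$L_i(y)-T(y)\ge-\epsilon-\rho|x-y|+\tfrac\mu2|x-y|^2\ge-\epsilon+\tfrac\mu4D^2>\epsilon.$$

Thus $L_i(y)>L_j(y)$, and we also have $0<\gamma_i\le\gamma_j$. In Case B, convexity gives the same bound for $T(y)-L_i(y)$. Thus $L_i(y)<L_j(y)$, and we also have $\gamma_i\le\gamma_j<0$. Since $L_j(y)>0$, in both cases

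$$a_i(y)=\frac{L_i(y)}{\gamma_i}>\frac{L_j(y)}{\gamma_i}\ge\frac{L_j(y)}{\gamma_j}=a_j(y).$$

But $j$ has rank $r$ at $y$. So the tangent points at distance at least $D$ from $y$ lie in at most $r-1$ of the sets $G_i$.

6) *Conclusion of (b).* Remove from $G$ the sets $G_i$ with $i\in X$. If tangent points exist, also remove the ball of radius $D$ about $y$ and the at most $r-1$ sets from step 5. By (4), the removed volume is at most $|B|/4+Cr\epsilon$. This is at most $|B|/2$ if $\epsilon_0$ is small.

The remainder $G'$ has volume at least $|B|/4$, and $|\nabla(T-L_i)|\ge\rho$ on $G'\cap R_i$. Lemma 3(ii), Hölder's inequality and (2) give

$$\frac{|B|}4\le\sum_i|G'\cap R_i|\le C\epsilon\sum_i|\operatorname{conv}R_i|^{\frac{d-1}{d+1}}\le C\epsilon\,K^{\frac2{d+1}}r^{\frac{d-1}{d+1}}.$$

7) *Proof of (c).* Take a ball $B$ on which the Hessian is uniformly definite, and define $\epsilon$ and $G$ as in step 4. For any selection function, $G$ is covered by the $K$ sets $\{x\in B:|T-L_i|\le\epsilon\}$. Lemma 3(i) gives $\frac34|B|\le CK\epsilon$.

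Q.E.D.

## Proof of Theorem 2

Since $\nabla\varphi_j\ne0$ on its zero set, the implicit function theorem and compactness give

$$|\{x\in\Omega:|\varphi_j(x)|\le t\}|\le Ct\qquad(t>0).\tag{5}$$

It follows that at most $Ct^{1-d}$ cubes of a grid of side $t$ in $\Omega$ meet a jump surface.

***Part (a):*** *The max has the exact order $K^{-2/(d+1)}+K^{-2/(p(d-1))}$ on piece-wise $C^2$ targets.*

**Proof**

1) Let $0<\epsilon<1$. Let $h$ and $h'$ be the largest powers of $2$ not exceeding $\epsilon^{1/2}$ and $\epsilon^{p/2}$, so that $h'\le h$. Start from the grid of side $h$. Repeatedly split into $2^d$ equal cubes every cube that meets a jump surface and has side greater than $h'$.

Suppose that a final cube of side $t$ meets no jump surface. Cut it into $n$ slabs along equally spaced level sets of the linearization of $T$ at its center. One constant per slab then gives an error of at most $C(t/n+t^2)$.

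2) For such cubes of side $h$, take $n=1/h$. The error is at most $C\epsilon$, and there are at most $C\epsilon^{-(d+1)/2}$ slabs.

3) For each dyadic $t\in[h',h)$ there are at most $Ct^{1-d}$ such cubes of side $t$, because their parents meet a jump surface. For these take

$$n_t=\big\lceil\min\{t/\epsilon,\ (t/h')^{5/2}\}\big\rceil.$$

The error is at most $C(\epsilon+t(h'/t)^{5/2})$. Since $5p/2>p+1$, their contribution to the $p$-th power of the $L^p$ error is at most

$$C\epsilon^p+C\sum_tt^{p+1}(h'/t)^{5p/2}\le C\epsilon^p+C(h')^{p+1}\le C\epsilon^p.$$

The number of slabs is at most $C\sum_tt^{1-d}n_t$. For $d\ge4$, the second entry of the minimum bounds this by $C(h')^{1-d}$. For $d\le3$, the first entry bounds it by $C(h')^{1-d}+C\epsilon^{-1}\sum_tt^{2-d}$. The last term is at most $C\epsilon^{-1}\log(2/\epsilon)\le C\epsilon^{-3/2}$ for $d=2$. It is at most $C\epsilon^{-1-p/2}\le C(\epsilon^{-2}+\epsilon^{-p})$ for $d=3$.

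4) At most $C(h')^{1-d}$ final cubes meet a jump surface, and they have side $h'$. Cut each of them according to the signs of the linearizations of the $\varphi_j$ at its center. On the part with sign vector $\iota$, use the value of $T_\iota$ at the center.

The signs are correct unless some $|\varphi_j|\le C(h')^2$. By (5), this happens on a set of volume at most $C(h')^2\le C\epsilon^p$, where the error is bounded. On the rest of these cubes, which has volume at most $Ch'$, the error is at most $Ch'$.

5) In total we have $L^p$ error at most $C\epsilon$, using constants on at most $C(\epsilon^{-(d+1)/2}+\epsilon^{-p(d-1)/2})$ cells obtained by successive cuts. Take $\epsilon$ to be a large constant times the claimed order, so that there are at most $K/2$ cells. Lemma 1 gives the upper bound.

6) Now let $T=T_*+\mathbf I_{\{|x|<1/2\}}$. This target is alternating, so Theorem 1(b) gives the first term of the lower bound. For the second term, fix a max network $F$ and a small constant $c_1>0$. Put $\delta=c_1K^{-2/(d-1)}$ and

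$$Z=\{x\in\Omega:|T-F|>\tfrac14\},\qquad S=\{\tfrac14\le|x|^2\le\tfrac14+\delta\},\qquad A_i=(S\cap R_i)\setminus Z.$$

For $r=1$ the regions $R_i$ are convex. So the sets $\operatorname{conv}A_i\subset R_i$ are disjoint, and $F$ is affine on each. Since $T_*\le\frac54$, we have $F\le\frac32$ on $A_i$, and hence on its hull. Since $T\ge2$ for $|x|<\frac12$, it follows that $\operatorname{conv}A_i\subset S\cup Z$.

7) Note that $|S|\asymp\delta$. Suppose that $|Z|\le|S|/2$. Lemma 3(ii) with $u=|x|^2-\frac14$, followed by Hölder's inequality, gives

$$c\delta\le\sum_i|A_i|\le C\delta\,K^{\frac2{d+1}}\delta^{\frac{d-1}{d+1}}=C\delta\,c_1^{\frac{d-1}{d+1}}.$$

This is false for small $c_1$. Hence $|Z|\ge c\delta$, and $\|T-F\|_p\ge c\delta^{1/p}$.

Q.E.D.

***Part (b):*** *The median attains the order $K^{-1/(1+p\nu+pd/s)}$.*

**Proof**

1) For small $\epsilon>0$, put $n=\lceil\epsilon^{-p/s}\rceil$, $k_1=\lceil\epsilon^{-p}\rceil$ and $k_2=\lceil\epsilon^{-1}\rceil$. Divide $\Omega$ into $n^d$ equal cubes. By compactness, each cube meets at most $\nu$ jump surfaces once $n$ is large.

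2) Fix a cube, and apply Lemma 2 to Taylor polynomials of degree $s-1$. Each $T_\iota$ is then within $C\epsilon$ of a function $g_\iota$ of a $k_2$-vote count. Each $\varphi_j$ whose zero set meets the cube is within $C\epsilon^p$ of a function $\tilde\varphi_j$ of a $k_1$-vote count. The other $\varphi_j$ have constant sign on the cube.

Let $g$ choose among the $g_\iota$ according to these constant signs and the signs of the $\tilde\varphi_j$. Apply Lemma 1(iii) $\nu+1$ times, using dummy counts if fewer than $\nu$ surfaces meet the cube. This gives $g\in\mathcal S(K_0,r_0)$, where $K_0=(2k_1+1)^\nu(2k_2+1)$ and $r_0=(K_0+1)/2$ are the same for every cube.

3) By Lemma 1(ii), the function assembled from all the cubes belongs to $\mathcal S(n^dK_0,r_0)$. It is bounded by $C$, and it is within $C\epsilon$ of $T$ unless some $|\varphi_j|\le C\epsilon^p$. By (5), its $L^p$ error is at most $C\epsilon$.

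We have $n^dK_0\le C\epsilon^{-(1+p\nu+pd/s)}$. Choose $\epsilon$ so that the right side equals $K/2$, and apply Lemma 1(i) and (iv).

Q.E.D.

## Proof of Theorem 3

***Claim:*** *On the unit ball of $H^s$, for $0<s\le(d+1)/2$, the worst-case error of the median lies between $c(K\log K)^{-s/d}$ and $CK^{-s/d}$.*

**Proof**

1) Let $k=\lfloor(K-2)/4\rfloor$ and $\lambda=k^{1/d}$. Let $T_\lambda$ be the function whose Fourier transform is $\hat T\,\mathbf I_{\{|\xi|\le\lambda\}}$. Then $\|T-T_\lambda\|_2\le C\lambda^{-s}$. Fourier inversion in polar coordinates gives

$$T_\lambda(x)=\int_{S^{d-1}}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(b)=c_d\int_{-\lambda}^{\lambda}|t|^{d-1}\hat T(t\omega)e^{itb}\,dt.$$

For almost every $\omega$, the function $g_\omega$ is real and smooth. By Plancherel's theorem,

$$\int_{S^{d-1}}\!\int_{\mathbb R}|g_\omega'(b)|^2\,db\,d\omega=C\int_{|\xi|\le\lambda}|\xi|^{d+1}|\hat T(\xi)|^2\,d\xi\le C\lambda^{d+1-2s}.$$

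2) Let $\Theta=S^{d-1}\times[-\sqrt d,\sqrt d]$. Write $g_\omega(\omega\cdot x)-g_\omega(-\sqrt d)$ as an integral of $g'_\omega$. Where $g_\omega'(b)<0$, replace $(\omega,b)$ by $(-\omega,-b)$, which reverses the sign of the indicator up to an additive constant. For $x\in\Omega$ we obtain

$$T_\lambda(x)=b_0+V\int_\Theta\mathbf I_{\{\omega\cdot x>b\}}\,d\sigma(\omega,b),$$

where $\sigma$ is a probability measure. The Cauchy–Schwarz inequality gives $0\le V\le C\lambda^{(d+1)/2-s}$.

3) A Hilbert curve followed by spherical coordinates gives a surjection $\pi:[0,1]\to\Theta$ that is Hölder with exponent $1/d$. Push $\sigma$ forward by the Borel map $z\mapsto\min\pi^{-1}(z)$, and let $q$ be the quantile function of the resulting measure. Then $\pi(q(U))$ has law $\sigma$ when $U$ is uniform on $(0,1)$.

Let $\Delta_j$ be the oscillation of $q$ on $((j-1)/k,j/k)$, so that $\sum_j\Delta_j\le1$. Draw $U_j$ independently and uniformly from these intervals. Let $v$ count the half-spaces with parameters $\pi(q(U_j))$. The function $b_0+Vv/k$ has mean $T_\lambda$. Two possible outcomes of the $j$-th half-space differ in $\Omega$ by volume at most $C\Delta_j^{1/d}$. Adding variances, we get

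$$\mathbb E\,\|T_\lambda-b_0-Vv/k\|_{L^2(\Omega)}^2\le C\frac{V^2}{k^2}\sum_j\Delta_j^{1/d}\le CV^2k^{-1-1/d}\le Ck^{-2s/d}.$$

Since $2k+1\le K/2$, Lemma 1 gives the upper bound.

4) For the lower bound, divide $\Omega$ into $N=n^d$ equal cubes with centers $x_Q$. Fix a smooth function $\chi$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For $\tau\in\{\pm1\}^N$, put

$$T_\tau(x)=c_0n^{-s}\sum_Q\tau_Q\,\chi(n(x-x_Q)).$$

Interpolation between integer orders shows that $\|T_\tau\|_{H^s}\le1$ for a small constant $c_0$.

Suppose that every $T_\tau$ has a rank-$r$ network $F_\tau$ with $\|T_\tau-F_\tau\|_1\le c_0n^{-s}/16$. Average over $\tau$ and over shifts $z\in[-\frac1{2n},\frac1{2n}]^d$. For some $z$, at least half of all $\tau$ satisfy $\operatorname{sign}F_\tau(x_Q+z)=\tau_Q$ on at least $7N/8$ cubes. By Hoeffding's inequality, one sign vector agrees this well with at most a fraction $e^{-N/4}$ of all $\tau$. So the networks produce at least $\frac12e^{N/4}$ sign vectors on the points $x_Q+z$.

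5) Such a sign vector is determined by the signs of the $\gamma_i$, together with the signs of the $a_i$ and the $a_i-a_j$ at these points. The latter are at most $K^2N$ linear forms in $(d+1)K$ parameters. A family of $M$ linear forms in $m$ variables has at most $(2M+1)^m$ sign patterns. Therefore

$$\tfrac12e^{N/4}\le3^K(3K^2N)^{(d+1)K}.$$

This fails for $n=\lceil(CK\log K)^{1/d}\rceil$ with $C$ large. For that $n$, some $T_\tau$ has $L^1$ error, and hence $L^2$ error, at least $cn^{-s}\ge c(K\log K)^{-s/d}$.

Q.E.D.
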